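\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{N-1}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\Cij}{\widetilde{\mathcal{C}}_{ij}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Null}{null}
\DeclareMathOperator{\Span}{span}

\title{\bfseries A Least-Squares Proof of Unique Recovery\\ over a Union of Convex Sets}
\author{Claude}
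\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the theorem of Zhang, Abdi and Fekri on the number of
Gaussian measurements that determine a sparse signal in a union of convex sets.
The difficult part of that theorem is Gordon's bound on the probability that a
random null space meets a cone, which is normally derived from a min--max
comparison theorem for Gaussian processes.
We show that for convex cones the comparison theorem can be dropped.
First, a \emph{closest pair of points} reduces the intersection event to finitely
many \emph{least-squares} problems. Then rotation invariance gives the probability
attached to each of them. Finally, one use of Gaussian concentration yields the
bound, with no loss in the constants.
\end{abstract}

\section{Introduction}

\emph{Compressive sensing} recovers a sparse vector in $\RR^N$ from $M$ linear
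measurements $y=Ax$ by minimizing the $\ell_1$ norm. When the vector is also known
to lie in one of the convex sets $\calC_1,\dots,\calC_L$, the program becomes
\begin{equation}
\label{eqn:program}
\min_x~\|x\|_1,\quad\text{s.t.}\quad y=Ax,\quad x\in\bigcup_{i=1}^L\calC_i .
\end{equation}
The main theorem of Zhang, Abdi and Fekri \cite[Thm.~1]{ZAF} bounds the failure
probability of Eq.~(\ref{eqn:program}) in terms of Gaussian widths. This paper
gives a new proof of that theorem. The reconstruction algorithm of \cite{ZAF} is a
separate topic and is not treated here.

\subsection{Relation with other proofs}

\paragraph{Gaussian comparison}
In \cite{ZAF}, one half of the theorem is quoted from \cite[Cor.~3.3]{CRPW}. The
other half repeats the argument of Gordon \cite{Gor88} and quotes his comparison
lemma. The shortest route we know from the literature is to apply Gordon's
\emph{escape bound} (Lemma~\ref{lem:escape} below) to each cone separately and
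take a union bound. We use this reduction too. It leaves all the difficulty in the
escape bound.

The standard proof of the escape bound, as in \cite{CRPW} and
\cite[Thm.~9.21]{FR}, has two ingredients: Gaussian concentration and Gordon's
min--max comparison theorem \cite{Gor85}. The latter is proved by smoothing a
min--max functional, interpolating between two Gaussian processes, integrating by
parts, and checking the signs of the mixed derivatives. To apply it, one also has
to construct an auxiliary process and compare its increments with those of
$\la Au,v\ra$.

\paragraph{Conic integral geometry}
A second line of work expresses intersection probabilities through the conic
intrinsic volumes $v_0,\dots,v_N$ \cite{ALMT,MT}; see \cite{AL14} for its links
with Gaussian comparison. In that language, our Lemma~\ref{lem:regions} bounds the
intersection probability by $v_M+\dots+v_N$. This inequality is known. It follows
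from the Crofton formula and an interlacing inequality
\cite[Eq.~(5.10), Prop.~5.9]{ALMT}, and the Crofton formula is derived in turn
from the kinematic formula and the Gauss--Bonnet relation \cite[Cor.~5.2]{AL17}.

We use none of these results, but we borrow several ideas from this literature.
The regions $\calR_V$ below come from Moreau's decomposition \cite{Mor} and appear
in McMullen \cite{McM}. Amelunxen and Lotz \cite{AL17} also argue face by face
with rotation invariance. The independence of length and direction on each region
underlies the chi-bar-squared distribution and the Steiner formula of McCoy and
Tropp \cite{MT}, and it is combined with exponential moments in \cite{ALMT,MT}.

\subsection{Our contribution}

\paragraph{A least-squares argument}
We prove Lemma~\ref{lem:regions} directly, from the optimality conditions of a
closest pair of points and the symmetry of a least-squares residual. We have not
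seen this argument elsewhere.

\paragraph{Fewer prerequisites}
Lemma~\ref{lem:regions} leads in one display to the escape bound, with exactly the
constants that the theorem requires. Of the two ingredients of the standard proof,
we therefore keep concentration and replace the comparison theorem by linear
algebra. There is no auxiliary process, smoothing or interpolation, and no integral
is evaluated.

\section{System Model}

Let $A\in\RR^{M\times N}$, $M\ge1$, have independent $\mathcal N(0,1)$ entries, and
let $\calC_1,\dots,\calC_L\subset\RR^N$ be nonempty convex sets. We observe
$y=Ax^\natural$ for a fixed $x^\natural\in\bigcup_i\calC_i$.

Throughout, $g$ is a standard Gaussian vector in $\RR^N$, and $a_k$ is the expected
length of a standard Gaussian vector in $\RR^k$, which increases with $k$. We write
$P_V$ for the orthogonal projection onto a subspace $V$, and $a\wedge b$ for
$\min(a,b)$. A \emph{cone} is a set invariant under multiplication by positive
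scalars; it need not be closed. For a cone $\calK$, put
\[
p(\calK)=\Pr\big(Au=0\text{ for some nonzero }u\in\calK\big).
\]
(Our upper bounds are proved for Borel events containing this one, so they hold for
outer probability.)

Apart from basic convexity, the only result we quote is Gaussian concentration
\cite[Thm.~5.5]{BLM}: if $f:\RR^N\to\RR$ is $1$-Lipschitz, then
\begin{equation}
\label{eqn:conc}
\EE\, e^{tf(g)}\le e^{t\,\EE f(g)+t^2/2}\qquad\text{for all }t\ge0 .
\end{equation}

\section{Statistical Property}

\begin{definition}
The tangent cone and the difference cones are
\[
\calT=\{s(x-x^\natural): s>0,\ \|x\|_1\le\|x^\natural\|_1\},\qquad
\Cij=\{s(x-x'): s>0,\ x\in\calC_i,\ x'\in\calC_j\}.
\]
\end{definition}
Each consists of the positive multiples of a convex set, and so is a convex cone.

\begin{definition}
The Gaussian width of a cone $\calK$ is
$\omega(\calK)=\EE\sup_{u\in\calK\cap\Sph}\la g,u\ra$, where $\Sph$ is the unit
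sphere. We set $\omega(\{0\})=0$.
\end{definition}

Let $\calE$ be the event that $\Null(A)\cap\calT\cap\bigcup_{i,j}\Cij=\{0\}$. If
$x$ is feasible for Eq.~(\ref{eqn:program}) and $\|x\|_1\le\|x^\natural\|_1$, then
$x-x^\natural$ lies in this intersection. Hence, on $\calE$, the signal
$x^\natural$ is the unique solution.

\begin{theorem}[{\cite[Thm.~1]{ZAF}}]
\label{thm:main}
Let $\epsilon>0$. Suppose that $a_M\ge\omega(\calT)$ and that
$(1-2\epsilon)a_M\ge\omega(\Cij)$ for all $i,j$. Then
$\Pr(\calE)\ge1-(\calP_1\wedge\calP_2)$, where $\calP_1=p(\calT)$ and
$\calP_2=p\big(\bigcup_{i,j}\Cij\big)$ satisfy
\begin{align*}
\calP_1&\le 1\wedge\exp\left(-\frac{(a_M-\omega(\calT))^2}{2}\right),\\
\calP_2&\le 1\wedge\left[\frac32\exp\left(-\frac{\epsilon^2a_M^2}{2}\right)
+\sum_{i\le j}\exp\left(-\frac{\big((1-2\epsilon)a_M-\omega(\Cij)\big)^2}{2}\right)\right].
\end{align*}
\end{theorem}

The complete proof is in Appendix~\ref{app:proof}. The idea is as follows. Take the
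affine space through the first row of $A$ parallel to the other rows. If
$\Null(A)$ meets a polyhedral cone, then the point of this affine space nearest to
the polar cone projects onto a face of dimension at least $M$. By symmetry, each
such face is reached no more often than it is by the projection of $g$. On such a
face the projection of $g$ has mean length at least $a_M$. Concentration makes this
unlikely when $a_M$ exceeds the width.

\begin{remark}
The statement printed in \cite{ZAF} writes $\calP_1$ and $\calP_2$ with complements
of the cones. We use the definitions from its proof, which are the quantities
bounded there. We have also made explicit the usual convention that the width of a
cone is taken over its unit vectors.
\end{remark}

\begin{remark}
The proof gives the sharper Eq.~(\ref{eqn:union}), which has neither $\epsilon$ nor
the term with the factor $3/2$. This gain comes from the union bound, and it is
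equally available from \cite{CRPW}.
\end{remark}

\section{Conclusion}

We proved the uniqueness theorem of \cite{ZAF}, for arbitrary convex sets, from a
closest-pair argument, rotation invariance and Gaussian concentration. The
simplification is possible because every cone $\calT$, $\Cij$ is convex. Gordon's
comparison method also covers nonconvex cones and bounds $\|Au\|_2$ from below on
their unit vectors, but the uniqueness theorem needs neither feature.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\begin{proof}
If $\calE$ fails, then $\Null(A)$ contains a nonzero vector lying in both $\calT$
and $\bigcup_{i,j}\Cij$. Thus $1-\Pr(\calE)\le\calP_1\wedge\calP_2$.
Lemma~\ref{lem:escape} below gives the bound on $\calP_1$. Since
$\widetilde{\calC}_{ji}=-\Cij$, only the pairs $i\le j$ matter for $\calP_2$, and
the same lemma gives
\begin{equation}
\label{eqn:union}
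\calP_2\le\sum_{i\le j}p(\Cij)
\le\sum_{i\le j}\exp\left(-\frac{(a_M-\omega(\Cij))^2}{2}\right).
\end{equation}
This implies the stated bound, because
$a_M-\omega(\Cij)\ge(1-2\epsilon)a_M-\omega(\Cij)\ge0$.
\end{proof}

We first study a polyhedral cone $\calK$ and the cone $\calD$ generated by its
constraints:
\[
\calK=\{x:\la b_j,x\ra\le0\text{ for }1\le j\le n\},\qquad
\calD=\Big\{\sum_{j=1}^n c_jb_j: c_j\ge0\Big\}.
\]
For $x\in\calK$, let $V_x=\{b_j:\la b_j,x\ra=0\}^\perp$. This subspace contains
$x$, and the family $\calV=\{V_x:x\in\calK\}$ is finite. For
$w=\sum_jc_jb_j\in\calD$, every term of $\la w,x\ra=\sum_jc_j\la b_j,x\ra$ is
nonpositive. If the sum vanishes, then so does each term. Hence
\begin{equation}
\label{eqn:slack}
x\in\calK,\quad w\in\calD,\quad w\perp x\qquad\Longrightarrow\qquad w\perp V_x .
\end{equation}
For $V\in\calV$, define the region
\[
\calR_V=\{x+w:\ x\in\calK,\ V_x=V,\ w\in\calD\cap V^\perp\}.
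\]
It is the product of a cone in $V$ and a cone in $V^\perp$, so whether
$z\in\calR_V$ depends only on the directions of $P_Vz$ and $P_{V^\perp}z$. The
regions are disjoint. Indeed, two such representations $x+w=x'+w'$ give
\[
\|x-x'\|_2^2=\la x-x',w'-w\ra=\la x,w'\ra+\la x',w\ra\le0,
\]
so $x=x'$ and $V_x=V_{x'}$.

\begin{lemma}
\label{lem:regions}
For a polyhedral cone $\calK$ as above,
\[
p(\calK)\le\sum_{V\in\calV,\ \dim V\ge M}\Pr(g\in\calR_V).
\]
\end{lemma}

\begin{proof}
Let $r_1,\dots,r_M$ be the rows of $A$, and let $\calH=r_1+\Span(r_2,\dots,r_M)$.
The vectors $P_Vr_i$ are independent standard Gaussians in $V$. So, almost surely,
the following hold for every $V\in\calV$.
\begin{itemize}
\item[(a)] If $\dim V<M$, then $P_Vr_2,\dots,P_Vr_M$ span $V$. Thus no nonzero
vector of $V$ is orthogonal to all of $r_2,\dots,r_M$.
\item[(b)] If $\dim V\ge M$, then $P_Vr_1,\dots,P_Vr_M$ are linearly independent.
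Thus $P_Vz\ne0$ for all $z\in\calH$, and the least-squares problem
$\min_{z\in\calH}\|P_Vz\|_2$ has a unique solution $z_V$. It is characterized by
$P_Vz_V\perp r_2,\dots,r_M$.
\end{itemize}

\noindent\textbf{Step I.} We show that if $Au=0$ for a nonzero $u\in\calK$, then
$z_V\in\calR_V$ for some $V\in\calV$ with $\dim V\ge M$.

By (a), $\dim V_u\ge M$. A point of $\calH\cap\calD$ would be orthogonal to $u$,
hence to $V_u$ by Eq.~(\ref{eqn:slack}), contrary to (b). So $\calH$ and $\calD$
are disjoint.

Choose $z\in\calH$ and $w\in\calD$ at minimal distance, and put $x=z-w\ne0$. The
minimum is attained because $\calH-\calD$ is a translate of a finitely generated
cone, and so is closed. The distance cannot decrease if we move $z$ slightly along
$\pm r_i$ ($i\ge2$), or $w$ along $b_j$, or $w$ along $\pm w$. These three moves
give, respectively,
\[
x\perp r_2,\dots,r_M,\qquad x\in\calK,\qquad x\perp w .
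\]
Let $V=V_x$. Then $\dim V\ge M$ by (a), and $w\perp V$ by Eq.~(\ref{eqn:slack}).
Hence $z=x+w\in\calR_V$. Moreover $P_Vz=x\perp r_2,\dots,r_M$, so $z=z_V$ by (b).

\medskip
\noindent\textbf{Step II.} We show that $\Pr(z_V\in\calR_V)=\Pr(g\in\calR_V)$ for
each fixed $V\in\calV$ with $\dim V\ge M$.

Write $z_V=r_1+\sum_{i\ge2}\beta_ir_i$. The least-squares coefficients $\beta_i$
depend only on the inner products of the vectors $P_Vr_i$. Applying one orthogonal
map of $V$ to all these vectors preserves their joint law and applies the same map
to $P_Vz_V$. So the nonzero vector $P_Vz_V$ has a uniform direction in $V$.

The components $P_{V^\perp}r_i$ are independent of the components $P_Vr_i$.
Conditionally on the latter, $P_{V^\perp}z_V$ is therefore
$(1+\|\beta\|_2^2)^{1/2}$ times a standard Gaussian vector in $V^\perp$. Thus the
two components of $z_V$ have independent uniform directions, as do those of $g$.
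(If $V^\perp=\{0\}$, there is only the first component.) These directions decide
membership in $\calR_V$, which proves the claim.

\medskip
Steps I and II and a union bound over $V$ prove the lemma.
\end{proof}

\begin{lemma}[Escape bound for convex cones]
\label{lem:escape}
If $\calK$ is a convex cone with $\omega(\calK)\le a_M$, then
\[
p(\calK)\le\exp\left(-\frac{(a_M-\omega(\calK))^2}{2}\right).
\]
\end{lemma}

\begin{proof}
We may assume that $\calK$ contains a nonzero vector. The function
$f(z)=\sup_{u\in\calK\cap\Sph}\la z,u\ra$ is $1$-Lipschitz, and
$\EE f(g)=\omega(\calK)$. It suffices to prove
\begin{equation}
\label{eqn:mgf}
p(\calK)\,e^{ta_M}\le e^{t\omega(\calK)+t^2/2}\qquad\text{for all }t\ge0,
\end{equation}
and then take $t=a_M-\omega(\calK)$. We prove Eq.~(\ref{eqn:mgf}) with no
assumption on the width.

\medskip
\noindent\textbf{Step I.} Let $\calK$ be polyhedral, and let $V\in\calV$ have
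$\dim V\ge M$. Almost surely $P_Vg\ne0$. If $g\in\calR_V$, then $P_Vg\in\calK$, and
the choice $u=P_Vg/\|P_Vg\|_2$ gives $f(g)\ge\|P_Vg\|_2$. The length $\|P_Vg\|_2$
has mean $a_{\dim V}\ge a_M$. It is independent of the pair of directions of $P_Vg$
and $P_{V^\perp}g$, and hence of the event $\{g\in\calR_V\}$. Therefore
\[
p(\calK)\,e^{ta_M}
\stackrel{(i)}{\le}\sum_{\dim V\ge M}\Pr(g\in\calR_V)\,\EE\,e^{t\|P_Vg\|_2}
=\sum_{\dim V\ge M}\EE\big[\mathbf 1_{\calR_V}(g)\,e^{t\|P_Vg\|_2}\big]
\stackrel{(ii)}{\le}\EE\,e^{tf(g)},
\]
where $(i)$ is Lemma~\ref{lem:regions} with Jensen's inequality, and $(ii)$ holds
because the regions are disjoint. Now Eq.~(\ref{eqn:conc}) gives
Eq.~(\ref{eqn:mgf}).

\medskip
\noindent\textbf{Step II.} For a general convex cone, the closure
$\overline{\calK}$ is an intersection of countably many half-spaces
$\{x:\la b_j,x\ra\le0\}$; take the $b_j$ dense in the polar cone. Let
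$\calK_n\supset\calK$ be the intersection of the first $n$ of them, and let $f_n$
be the corresponding supremum. The compact sets $\calK_n\cap\Sph$ decrease to
$\overline{\calK}\cap\Sph$, in which $\calK\cap\Sph$ is dense. Hence $f_n\to f$
pointwise. Since $|f_n(g)|\le\|g\|_2$, dominated convergence gives
$\omega(\calK_n)\to\omega(\calK)$. Apply Step I to $\calK_n$, use
$p(\calK)\le p(\calK_n)$, and let $n\to\infty$.
\end{proof}

\end{document}
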